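\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[round]{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\mR}{\mathbb R}
\newcommand{\mS}{\mathcal S}
\newcommand{\mL}{\mathcal L}
\newcommand{\mE}{\mathcal E}
\newcommand{\mG}{\mathcal G}
\newcommand{\mH}{\mathcal H}
\newcommand{\bag}{\widehat\theta_{\textup{BAG}}}
\newcommand{\sub}[1]{\widehat\theta^{(#1)}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Bin}{Bin}
\numberwithin{equation}{section}

\begin{document}

\begin{center}
{\bf\Large On the worst-case risk of a bagging estimator for convex losses: dimension versus number of subsamples}
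\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
A bagging estimator averages $K$ $M$-estimators, each computed from $n\le N$ observations drawn with replacement from a sample of size $N$.
We ask how its worst-case excess risk depends on $K$ and on the dimension $p$, when the loss is convex and $1$-Lipschitz and the parameter space has diameter at most one.
We construct examples whose expected excess risk is at least a constant times
$n^{-1/2}+K^{-1}\min\{p/n,\sqrt{p/n},\sqrt K\}$.
For losses with bounded Hessian, the corresponding bound is $n^{-1/2}+\min\{p/(nK^2),1/K\}$.
We then prove that both bounds are sharp up to logarithmic factors, for every $p$, provided that $n\le N^{3/4}$ or $nK\le N$.
When $n$ is large and the term involving $K$ dominates, no data-dependent convex combination of the subsample estimators improves the worst case by more than logarithmic factors.
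\end{abstract}

\section{INTRODUCTION}

Datasets with a very large number of records often have a very large number of variables as well.
Bagging \citep{breiman} is a convenient way to fit a model to such data.
One draws $K$ subsamples of size $n$ from the $N$ records, minimizes the loss on each of them, and averages the $K$ solutions.
\citet{gao} prove that, for a fixed smooth convex problem, the result is asymptotically as efficient as the whole sample estimator when $n\gg\sqrt N$ and $nK\gg N$.
Their argument keeps the dimension $p$ fixed and relies on a quadratic expansion around the true parameter.
We study the best guarantee that the same estimator can have when $p$ is arbitrary and no uniform expansion is assumed.

The existing theory falls into two groups.
The first describes averaged estimators precisely under structural assumptions.
It covers locally strongly convex problems \citep{zhang,rosenblatt,zou} and regularized regression with $p$ proportional to the sample size \citep{koriyama}.
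The second group asks for guarantees that hold for all convex Lipschitz losses, but treats a single $M$-estimator.
\citet{sssss} find that this estimator can fail in high dimension, and \citet{feldman} shows that a dimension proportional to the sample size is enough for the failure.
\citet{carmon} prove a nearly matching upper bound, so that the worst-case excess risk with $n$ observations is $n^{-1/2}+\min(p/n,1)$ up to a logarithm.
\citet{burla} show that the failure in linear dimension can occur with a unique minimizer.

These results leave open how $K$ and $p$ interact.
Jensen's inequality passes the bound for one estimator to the average, but it gives no gain from $K$.
Several other works are close to ours.
For example, \citet{soloff} show that bagging stabilizes any bounded estimator in a Hilbert space, with a Monte Carlo error of order $K^{-1/2}$ in norm.
We find that the effect of this error on the risk is much smaller when $p\ll nK$.
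\citet{barnes} bound the gap between the training and test losses of an averaged model, whereas we must also control its training loss.
A recent preprint \citep{boot} bounds the excess risk of bagged $M$-estimators under strong convexity, which we do not assume.
Last, \citet{montasser} relates the number of bags to the dual VC dimension in robust classification, where the aggregation is by majority vote.

We determine the joint dependence on $n$, $K$ and $p$, up to logarithms, whenever $n\le N^{3/4}$ or $nK\le N$.
This range contains the subsample sizes slightly above $\sqrt N$ used by \citet{gao}.
Apart from a bias of order $n^{-1/2}$, the worst-case excess risk for convex Lipschitz losses on a bounded set is
\[
\frac{p}{nK}\ \text{ if } p\le n,\qquad
\frac1K\sqrt{\frac pn}\ \text{ if } n\le p\le nK,\qquad
\frac1{\sqrt K}\ \text{ if } p\ge nK.
\]
For losses with bounded Hessian it is $p/(nK^2)$ if $p\le nK$, and $1/K$ otherwise.
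Thus the price of dimension falls quadratically in the number of subsamples for smooth losses.
The lower bounds hold for all $n\le N$, and each example satisfies the conditions of \citet{gao}, with constants that depend on the example.
Those authors also ask about other aggregating strategies.
We show that, when the term involving $K$ dominates, even the best convex combination of the subsample estimators obeys the same lower bound up to logarithms.

Our examples place codes of the kind used by \citet{feldman} in $2K$ orthogonal blocks.
The loss scatters the subsample estimators over these blocks, so that many of them remain visible in the average.
For the upper bound, we follow \citet{carmon} in working with Bregman divergences.
The new step uses the fact that the rounded average carries only about $p/K$ bits about any one subsample, up to a logarithm.
Together with a martingale that reveals this subsample one record at a time, it expresses the average as a mixture of points that overfit very little.
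The tools involved are information bounds in the spirit of \citet{xu}, successive conditioning as in \citet{montanari}, and the PAC-Bayesian margin argument of \citet{langford} and \citet{mcallester}.

Section 2 gives the setting and the main results.
Section 3 describes the examples and works out the best use of a fixed sampling budget.
Section 4 lists what remains open.
The proofs are in the Appendix.

\section{THE METHODOLOGY}

\subsection{Model and notations}

Let $Z_1,\dots,Z_N$ be independent copies of $Z$, and let $\ell(\theta;z)$ be a measurable loss with $E|\ell(\theta;Z)|<\infty$.
Write $F(\theta)=E\ell(\theta;Z)$, and let $\theta_0$ minimize $F$ over $\Theta\subset\mR^p$.
We measure accuracy by the excess risk $\mE(\theta)=F(\theta)-F(\theta_0)$, which remains meaningful when $F$ is nearly flat.
Put $\ell_i(\theta)=\ell(\theta;Z_i)$ and $\mL=\sum_{i=1}^N\ell_i$.
A minimizer $\widehat\theta$ of $\mL$ over $\Theta$ is called the global estimator.

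The subsamples $\mS_1,\dots,\mS_K$ consist of $n$ indices each.
All $nK$ indices are uniform on $\{1,\dots,N\}$, independent of each other and of the data.
Let $\sub k$ minimize $\sum_{i\in\mS_k}\ell_i(\theta)$ over $\Theta$, where indices are counted with multiplicity.
Ties are broken by an arbitrary fixed measurable rule that sees only the observations in the subsample.
The bagging estimator is $\bag=K^{-1}\sum_{k=1}^K\sub k$.

Throughout, $2\le n\le N$, the norm is Euclidean, and $t_+=\max(t,0)$.
The letters $c$, $C$ and $n_0$ denote positive absolute constants, and $c$ and $C$ may change from line to line.

\subsection{Lower bounds for the bagging estimator}

We consider the following conditions, which involve an exponent $\nu\in[0,1]$.

\begin{enumerate}[({A}1)]
\item \textbf{(Parameter Space)} The set $\Theta$ is compact and convex, with diameter at most $1$.
\item \textbf{(Convexity)} For every $z$, the function $\ell(\cdot;z)$ is convex and $1$-Lipschitz on $\mR^p$.
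\item \textbf{(Smoothness)} For all $z,\theta,\theta'$ and every subgradient $g$ of $\ell(\cdot;z)$ at $\theta$,
\[
\ell(\theta';z)\le \ell(\theta;z)+g^\top(\theta'-\theta)+2\|\theta'-\theta\|^{1+\nu}.
\]
\end{enumerate}

\noindent
Conditions (A1) and (A2) are conditions (C1) and (C2) of \citet{gao}, with a bounded gradient and a fixed scale, and without the requirement that $\theta_0$ be interior.
For $\nu=0$, condition (A3) follows from (A2), so nondifferentiable losses are allowed.
For $\nu=1$, it holds if the Hessian is at most $4I_p$.
Intermediate values correspond to H\"older continuous gradients.
Given (A2), the condition becomes stronger as $\nu$ increases.

We call a problem \emph{regular} if it has the following properties.
The variable $Z$ takes finitely many values, each $\ell(\cdot;z)$ is strictly convex and infinitely differentiable, and $\theta_0$ is interior to $\Theta$.
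Moreover, the covariance matrix $V$ of the gradient at $\theta_0$ is positive definite, and the Hessian $H$ of $F$ at $\theta_0$ satisfies $H\succeq I_p$.
A regular problem satisfies all of conditions (C1)--(C4) of \citet{gao}, and its subsample estimators are unique.
Define
\begin{equation}\label{eq:R}
R_\nu=R_\nu(n,K,p)=\frac1{K^{1+\nu}}\min\Big\{\frac pn,\ \Big(\frac pn\Big)^{(1+\nu)/2},\ K^{(1+\nu)/2}\Big\}.
\end{equation}

\begin{theorem}\label{thm:lower}
For all $\nu\in[0,1]$, $2\le n\le N$ and $K,p\ge1$, there is a regular problem satisfying (A1)--(A3) for which
$E\,\mE(\bag)\ge c\,(n^{-1/2}+R_\nu)$.
\end{theorem}

The proof is in Appendix A.
The term $n^{-1/2}$ is a bias, and it is well known that averaging need not reduce bias \citep[e.g.,][]{shamir}.
The content of the theorem is the term $R_\nu$.
For a regular problem, the normal limit of \citet{gao} suggests an excess risk of $\frac12\tr(H^{-1}V)\{(nK)^{-1}+N^{-1}\}$, and here $\tr(H^{-1}V)\le1$.
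Theorem \ref{thm:lower} shows by how much this approximation can fail.
It does not contradict their theorem, because our example changes with $(N,n,K,p)$ and the Lipschitz constant of its Hessian is not uniformly bounded.

One might hope to avoid the term $R_\nu$ by a geometric median, by stacking with nonnegative weights, or by selecting the best subsample estimator.
All these rules return a point of the convex hull of the subsample estimators, so the next result applies to them.

\begin{theorem}\label{thm:hull}
Let $\nu\in[0,1]$ and $n_0\le n\le N$, and suppose that $R_\nu\ge n^{-1/2}$.
Then there is a regular problem satisfying (A1)--(A3) for which
\[
E\min\big\{\mE(\theta):\theta\in\conv(\sub1,\dots,\sub K)\big\}\ge cR_\nu/(\log n)^3.
\]
\end{theorem}

\noindent
The proof is in Appendix B.
The weights in this theorem may depend on the whole sample, and even on the true distribution.

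\subsection{A nearly matching upper bound}

We first hold the data fixed, and write $E_*$ for the expectation over the subsamples.
Let $\bar\theta=E_*\sub1$, choose a subgradient $g_i$ of $\ell_i$ at $\bar\theta$, and define
\begin{equation}\label{eq:d}
d_i(x)=\tfrac12\big\{\ell_i(\bar\theta+x)-\ell_i(\bar\theta)-g_i^\top x\big\}\ge0.
\end{equation}
Since $E_*\bag=\bar\theta$, the linear terms have mean zero, and
\[
E_*\mL(\bag)-\mL(\widehat\theta)=\big\{\mL(\bar\theta)-\mL(\widehat\theta)\big\}+2\sum_{i=1}^NE_*d_i(\bag-\bar\theta).
\]
The first part does not involve $K$.
The second is the cost of using finitely many subsamples.

\begin{lemma}\label{lem}
Assume (A1)--(A3). For every dataset, $N^{-1}\{\mL(\bar\theta)-\mL(\widehat\theta)\}\le n^{-1/2}$ and
\[
\frac1N\sum_{i=1}^NE_*d_i(\bag-\bar\theta)\le C\big\{n^{-1/2}+R_\nu(\log n)^{1+\nu}\big\}.
\]
\end{lemma}

\noindent
The lemma is proved in Appendix C.
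A leave-one-out argument, given in Appendix D, carries it over to the population.

\begin{theorem}\label{thm:upper}
Assume (A1)--(A3). For all $2\le n\le N$ and $K,p\ge1$,
\begin{equation}\label{eq:upper}
E\,\mE(\bag)\le C\Big\{\frac1{\sqrt n}+R_\nu(\log n)^{1+\nu}+\Big(\frac n{N\sqrt K}\Big)^{1+\nu}1\{nK>N\}\Big\}.
\end{equation}
In particular, suppose that $nK\le N$ or $n\le N^{(3+3\nu)/(4+3\nu)}$. Then
\begin{equation}\label{eq:sharp}
c\,(n^{-1/2}+R_\nu)\le\sup E\,\mE(\bag)\le C\big\{n^{-1/2}+R_\nu(\log n)^{1+\nu}\big\},
\end{equation}
where the supremum is over all problems in dimension $p$ satisfying (A1)--(A3) and all tie-breaking rules.
\end{theorem}

The restriction on $n$ reads $n\le N^{3/4}$ for $\nu=0$ and $n\le N^{6/7}$ for $\nu=1$.
Within this range, \eqref{eq:sharp} tells us when further subsamples stop improving the worst case.
Up to logarithms, the risk reaches its floor $n^{-1/2}$ exactly when
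\[
K\gtrsim\min\big(p/\sqrt n,\ \sqrt p,\ n\big)\quad(\nu=0),\qquad
K\gtrsim\min\big(\sqrt p/n^{1/4},\ \sqrt n\big)\quad(\nu=1).
\]
In contrast to the rule $K\gg N/n$ for a fixed problem, these thresholds depend on $p$ and do not involve $N$.

\section{EXAMPLES}

\subsection{Two unfavorable problems}

In both examples, $\Theta$ is the closed ball of radius $1/2$ about the origin, and $e_j$ is the $j$-th coordinate vector.
Let $\psi_\nu(t)=\int_0^t\min(y,1)^\nu dy$.
For a nonempty compact convex set $\mathcal C$, the function $\psi_\nu(\dist(\theta,\mathcal C))$ is convex and $1$-Lipschitz.
It also satisfies (A3).
Indeed, for $\nu>0$, let $\pi$ be the projection of $\theta$ on $\mathcal C$.
Then $\psi_\nu(\|\cdot-\pi\|)$ is an upper bound that is exact at $\theta$, and its gradient is $\nu$-H\"older with constant $2^{1-\nu}$.

The examples have ties, which we break by maximizing $e^\top\theta$ for a stated unit vector $e$.
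Appendix A builds this rule into the loss and makes the problems regular.

\medskip\noindent
\textbf{Example 1. (Bias)}
Let $Z\in\{-1,1\}$ have mean $\mu_0=1/(4\sqrt n)$, and let $\mathcal C$ be the segment from $-e_1/4$ to $e_1/4$.
Take $e=-e_1$ and
\[
\ell(\theta;z)=\tfrac12\psi_1(\dist(\theta,\mathcal C))-z\theta_1/16 .
\]

\medskip\noindent
\textbf{Example 2. (Overfitting in Separate Blocks)}
Suppose that $n\ge n_0$ and $R_\nu\ge n^{-1/2}$.
Since $R_\nu\le\min\{K^{-1/2},p/(nK)\}$, we have $K\le n$ and $p/K\ge\sqrt n$.
Let $r=1$ for Theorem \ref{thm:lower} and $r=\lceil6\log n\rceil$ for Theorem \ref{thm:hull}. Put
\[
m=\Big\lfloor\min\Big(\frac p{2000r^2K},\frac n4\Big)\Big\rfloor,\qquad
M=\min(n,4Km),\qquad J=8^m,\qquad \kappa=\frac1{8r}.
\]
Then $4m\le M\le n$, and $m\ge n^{1/3}$ if $n_0$ is large.
Let $Z\in\{0,1,\dots,M\}$, with $P(Z=z)=1/(4n)$ for $1\le z\le M$.

Choose unit vectors $c_1,\dots,c_J$ in dimension $540r^2m$ with $|c_j^\top c_{j'}|\le\kappa$ for $j\ne j'$.
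Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.
Draw uniform $m$-element subsets $A_1,\dots,A_J$ of $\{1,\dots,M\}$ and uniform labels $b_1,\dots,b_J\in\{1,\dots,2K\}$, all independently.
A suitable realization will be fixed in the proofs.

We use $M+1$ initial coordinates, followed by $2K$ blocks of $540r^2m+1$ coordinates each.
The total is at most $p$.
Let $v_0=0$ and $A_0=\emptyset$, and for $1\le j\le J$ let
\[
v_j=\tfrac15\big(m^{-1/2}1_{A_j},\ 1/j,\ 0,\dots,0,\ \underbrace{(c_j,1)}_{\text{block }b_j},\ 0,\dots,0\big),
\]
where $1_{A_j}\in\mR^M$ is the indicator vector of $A_j$. Thus $\|v_j\|\le2/5$.
Take $e=e_{M+1}$ and
\[
\ell(\theta;z)=\psi_\nu(\dist(\theta,\mathcal C_z)),\qquad
\mathcal C_z=\conv\{v_j:0\le j\le J,\ z\notin A_j\}.
\]
A subsample selects the first vertex $v_j$, $j\ge1$, whose set $A_j$ it has missed.
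That vertex has zero loss on the subsample, but a large loss on a new observation in $A_j$.

\subsection{An illustration with a fixed sampling budget}

Suppose that we may draw at most $N$ records in total, so that $nK\le N$, and that $\sqrt N\le p\le N$.
Then \eqref{eq:sharp} applies to every admissible pair $(n,K)$.
We ignore constants and logarithms, and take $K$ of order $N/n$ because $R_\nu$ decreases in $K$.

For $\nu=1$, the worst-case excess risk is $n^{-1/2}+pn/N^2$.
It is minimized at $n=(N^2/p)^{2/3}$, where it is of order $(p/N^2)^{1/3}$.
For $\nu=0$, it is $n^{-1/2}+\min(p,\sqrt{pn})/N$, whose minimum over $n\le N$ is of order $\min(p/N,\,p^{1/4}N^{-1/2})$.
The global estimator has worst-case excess risk of order $p/N$ \citep{feldman,carmon}.
Table \ref{tab} evaluates these formulas.
With the same number of processed records, bagging has the better worst case once $p\gg N^{1/2}$ for smooth losses, but only once $p\gg N^{2/3}$ for Lipschitz losses.

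\begin{table}[htbp]
\centering
\caption{Worst-case excess risk under (A1)--(A3), up to logarithms. The bagging estimator uses the best pair $(n,K)$ with $nK\le N$. The entries are theoretical orders.}
\label{tab}
\medskip
\begin{tabular}{lcccc}
\toprule
& $p=N^{1/2}$ & $p=N^{2/3}$ & $p=N^{5/6}$ & $p=N$\\
\midrule
Global estimator & $N^{-1/2}$ & $N^{-1/3}$ & $N^{-1/6}$ & $1$\\
Bagging, $\nu=0$ & $N^{-1/2}$ & $N^{-1/3}$ & $N^{-7/24}$ & $N^{-1/4}$\\
Bagging, $\nu=1$ & $N^{-1/2}$ & $N^{-4/9}$ & $N^{-7/18}$ & $N^{-1/3}$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUDING REMARKS}

We have constructed convex problems on which the bagging estimator has excess risk at least of order $n^{-1/2}+R_\nu$.
Up to logarithms, no problem satisfying (A1)--(A3) is worse, provided that $nK\le N$ or $n\le N^{(3+3\nu)/(4+3\nu)}$.
These lower bounds concern unregularized subsample estimators and their convex combinations.
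They are not bounds for all estimators, since a suitably regularized estimator attains $N^{-1/2}$ in every dimension \citep{sssss}.

Three questions remain.
First, when $n$ is close to $N$ and $nK>N$, the last term of \eqref{eq:upper} can dominate, and we do not know whether it is necessary.
Second, we have not determined the correct powers of the logarithm.
Last, Theorem \ref{thm:hull} does not cover aggregation rules that leave the convex hull, such as those with matrix weights.

\appendix

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX A: PROOF OF THEOREM 1}

In all the appendices we write $s=(1+\nu)/2\in[1/2,1]$.

\textbf{Step 1} (Reduction to the examples).
We check below that both examples have the following property.
For every subsample loss, and also for $F$, the function $e^\top\theta$ has a unique maximizer over the set of minimizers, and for $F$ this point is interior to $\Theta$.
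We call it the selected point.
We now show that such a problem can be made regular at the cost of a constant factor.

Let $\ell^\epsilon(\cdot;z)$ be the convolution of $\ell(\cdot;z)$ with a smooth probability density supported in the ball of radius $\epsilon^2$.
It satisfies (A2) and (A3), and $|\ell^\epsilon-\ell|\le\epsilon^2$.
Append to $Z$ an independent vector $\xi$, uniform on $\{\pm e_1,\dots,\pm e_p\}$, and use the loss
\[
\tfrac12\ell^\epsilon(\theta;z)-\epsilon e^\top\theta+\epsilon^2\big\{(1+\|\theta\|^2)^{1/2}+\xi^\top\theta\big\}.
\]
This loss is smooth and strictly convex, and $V\succeq\epsilon^4I_p/p$.
On $\Theta$ it equals $\ell/2-\epsilon e^\top\theta+O(\epsilon^2)$ uniformly.
Consider a subsample or the population, with selected point $\theta^*$ and new minimizer $\theta_\epsilon$.
As $\epsilon\to0$, every limit point of $\theta_\epsilon$ minimizes the original objective.
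Comparison with $\theta^*$ also gives $e^\top\theta_\epsilon\ge e^\top\theta^*-O(\epsilon)$.
Hence $\theta_\epsilon\to\theta^*$.
In particular, the new population minimizer $\theta_0$ is interior for small $\epsilon$.

Next add $\delta(\delta^2+\|\theta-\theta_0\|^2)^{1/2}$ to the loss.
This leaves $\theta_0$ and $V$ unchanged and adds $I_p$ to $H$.
By uniqueness, its effect on each subsample estimator vanishes as $\delta\to0$.
For small $\epsilon$ and $\delta$, the terms added to $\ell^\epsilon/2$ together have Lipschitz constant at most $1/2$ and Hessian at most $2I_p$.
Their linearization error at distance $t$ is then at most $\min(t,t^2)\le t^{1+\nu}$.
Thus the new problem is regular and satisfies (A1)--(A3).

There are finitely many possible samples and subsamples.
Letting $\delta\to0$ and then $\epsilon\to0$, we see that the expectations in Theorems \ref{thm:lower} and \ref{thm:hull} converge to one half of their values in the original example.
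It therefore suffices to treat Examples 1 and 2.

\textbf{Step 2} (Example 1).
Let $\bar z$ be the mean of a subsample.
If $\bar z\ne0$, the unique minimizer is $\{\sign(\bar z)/4+\bar z/8\}e_1$.
If $\bar z=0$, the selected point is $-e_1/4$.
The population minimizer $(1/4+\mu_0/8)e_1$ is interior.

Given its indices, a subsample involves at most $n$ independent signs.
The law of each has Kullback--Leibler divergence at most $\mu_0^2$ from that of a fair sign.
For fair signs we would have $E\sign(\bar z)=0$, so Pinsker's inequality gives $E\sign(\bar z)\le(2n\mu_0^2)^{1/2}=8^{-1/2}$.
Therefore $E(e_1^\top\bag)\le8^{-1/2}/4+1/32<1/8$.
Since $F(\theta)\ge-\mu_0\theta_1/16$ and $F(\theta_0)\le-\mu_0/64$, we obtain $E\,\mE(\bag)\ge\mu_0/128$.
As $R_\nu\le1$, this proves the theorem if $n<n_0$ or $R_\nu<n^{-1/2}$.

\textbf{Step 3} (The selected vertices in Example 2).
This step and the next apply to both values of $r$.
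For $z\ge1$, the set $\mathcal C_z$ is the face of $\mathcal C_0$ on which the $z$-th coordinate vanishes.
Let $B_k$ be the set of nonzero values observed in the $k$-th subsample.
The minimizers of its loss form the set $\conv\{v_j:A_j\cap B_k=\emptyset\}$.
Hence $\sub k=v_{j_k}$, where $j_k$ is the smallest $j\ge1$ with $A_j\cap B_k=\emptyset$, and $j_k=0$ if there is none.
Likewise, $F$ vanishes only at $\theta_0=0$, so $\mE=F$.

Probabilities now include the random choice of the $A_j$ and $b_j$.
Let $\mH$ be the event that $|B_k|\le M/2$ for all $k$.
Let $\mG$ be the event that $\mH$ holds and $j_1,\dots,j_K$ are nonzero and distinct.
Since $|B_k|$ is stochastically dominated by $\Bin(n,M/(4n))$, Chernoff's inequality gives $P(\mH^c)\le Ke^{-M/12}$.
On $\mH$, each $A_j$ avoids $B_k$ with conditional probability at least $\{(M/2-m)/M\}^m\ge4^{-m}$.
Thus $P(\mH,\,j_k=0)\le\exp(-2^m)$.

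For $k\ne l$, the number of distinct indices in $\mS_l$ but not in $\mS_k$ has mean
$N\{1-(1-1/N)^n\}(1-1/N)^n\ge n/8$.
By the bounded differences inequality, it is at least $n/16$, except with probability $e^{-n/256}$.
Given the indices, the observations at these positions are independent of $(j_k,A_{j_k})$.
If $j_l=j_k\ne0$, all of them must miss $A_{j_k}$, a set of probability $m/(4n)$.
Hence $P(j_l=j_k\ne0)\le e^{-n/256}+e^{-m/64}$.
Since $K\le n$ and $m\ge n^{1/3}$, a union bound gives $P(\mG)\ge3/4$ for large $n_0$.

For $1\le z\le M$, let $Y_z$ be the number of distinct $j\in\{j_1,\dots,j_K\}$ with $z\in A_j$.
We claim that, conditionally on any data and subsamples for which $\mH$ holds,
\begin{equation}\label{eq:dom}
Y_z\ \text{ is stochastically dominated by }\ \Bin(K,4m/M).
\end{equation}
Extend the list $A_1,A_2,\dots$ indefinitely, which can only increase $Y_z$, and read it in order.
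Given the past, the next selected set is uniform on the family $\mathcal F$ of $m$-element sets that avoid $B_k$ for at least one $k$ whose vertex has not yet been found.
If $z\in A\in\mathcal F$, we can exchange $z$ for any of at least $M/2-m\ge M/4$ elements outside $A$ and stay in $\mathcal F$.
Each resulting set arises from at most $m$ sets $A$.
So the next selected set contains $z$ with conditional probability at most $4m/M$.
At most $K$ sets are selected, and \eqref{eq:dom} follows.

Write $\omega=4Km/M\ge1$ for the mean of this binomial law.
Since $4Km\ge c\min(p/r^2,nK)$,
\begin{equation}\label{eq:rate}
\frac Mn\,\frac{\omega^s}{K^{2s}}
=\frac1{K^{2s}}\min\Big\{\frac{4Km}n,\Big(\frac{4Km}n\Big)^s\Big\}\ge\frac{cR_\nu}{r^2}.
\end{equation}

\textbf{Step 4} (A separating functional).
Suppose that $\mG$ holds.
Let $\theta=\sum_k\lambda_kv_{j_k}$, where $\lambda_k\ge0$ and $\sum_k\lambda_k=1$.
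Let $\Lambda_k$ be the total weight of the selected vertices in block $b_{j_k}$.
Call $k$ \emph{heavy} if this block contains at most $r$ selected vertices and $\lambda_k\ge\Lambda_k/(2r)$.

Let $f_k(x)$ be the inner product of $(c_{j_k},-\kappa)$ with block $b_{j_k}$ of $x$.
Then $5f_k(v_{j_k})=1-\kappa$.
For any other vertex $v_j$, we have $-2\kappa\le5f_k(v_j)\le0$ if it lies in the same block, and $f_k(v_j)=0$ otherwise.
Thus $5f_k(\theta)\ge\lambda_k-2\kappa\Lambda_k\ge\lambda_k/2$ for heavy $k$.

Let $T_z$ be the set of heavy $k$ with $z\in A_{j_k}$, so that $|T_z|\le Y_z$.
The linear functional $\sum_{k\in T_z}f_k$ is nonpositive on $\mathcal C_z$.
A block with $t\le r$ of its terms contributes at most $t+t^2\kappa+t^2\kappa^2\le2t$ to its squared norm.
It follows that $\dist(\theta,\mathcal C_z)\ge\sum_{k\in T_z}\lambda_k/(15|T_z|^{1/2})$, where $0/0=0$.
This distance is at most $1$, and $\psi_\nu(t)\ge t^{2s}/2$ on $[0,1]$. Therefore
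\begin{equation}\label{eq:sep}
\mE(\theta)\ge c\,\frac Mn\cdot\frac1M\sum_{z=1}^M\Big(|T_z|^{-1/2}\sum_{k\in T_z}\lambda_k\Big)^{2s}.
\end{equation}

\textbf{Step 5} (Equal weights).
Take $r=1$ and $\lambda_k=1/K$.
Then $k$ is heavy exactly when no other selected vertex shares its block.
The labels are independent of $j_1,\dots,j_K$ and of $\mG$, so this has conditional probability at least $1/2$ given $\mG$.
Let $z$ be uniform on $\{1,\dots,M\}$ and independent of everything else.
Put $X=|T_z|$ on $\mG$ and $X=0$ otherwise.
Since $|A_{j_k}|=m$ on $\mG$, we have $EX\ge Km/(4M)=\omega/16$.
By \eqref{eq:dom}, $EX^2\le\omega+\omega^2\le2\omega^2$.
The Paley--Zygmund inequality gives $P(X\ge\omega/32)\ge2^{-11}$.
Hence \eqref{eq:sep} and \eqref{eq:rate} yield
\[
E\,\mE(\bag)\ge c\,\frac Mn\,\frac{EX^s}{K^{2s}}\ge cR_\nu.
\]
The same bound holds for at least one realization of the $A_j$ and $b_j$, which we fix.
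Since $R_\nu\ge n^{-1/2}$, the theorem follows. \qed

\section*{APPENDIX B: PROOF OF THEOREM 2}

We use Example 2 with $r=\lceil6\log n\rceil$.
A binomial variable exceeds $t$ with probability at most $2^{-t}$ whenever $t$ is at least six times its mean.
On $\mG$, the number of selected vertices in a given block is $\Bin(K,1/(2K))$.
Combine this with \eqref{eq:dom} and a union bound over the $2K$ blocks and the $M$ values of $z$.
With probability at least $3/4-(2K+M)2^{-r}\ge1/2$, the event $\mG$ holds, every block contains at most $r$ selected vertices, and $Y_z\le r\omega$ for all $z$.

On this event, consider any weights $\lambda_k\ge0$ with sum one, and let $\theta=\sum_k\lambda_kv_{j_k}$.
In each block, the indices that are not heavy carry at most half of the weight of the block.
The heavy indices therefore have total weight at least $1/2$, and
\[
\frac1M\sum_{z=1}^M\sum_{k\in T_z}\lambda_k\ge\frac m{2M}=\frac\omega{8K}.
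\]
We insert $|T_z|\le r\omega$ in \eqref{eq:sep} and apply Jensen's inequality to the convex function $t^{2s}$.
Together with \eqref{eq:rate}, this gives
\[
\mE(\theta)\ge c\,\frac Mn\Big(\frac{\omega}{K\sqrt{r\omega}}\Big)^{2s}\ge\frac{cR_\nu}{r^{2+s}}\ge\frac{cR_\nu}{r^3},
\]
simultaneously for all weights.
It remains to take expectations, fix a realization of the $A_j$ and $b_j$, and apply Step 1 of Appendix A. \qed

\renewcommand{\theequation}{C.\arabic{equation}}
\setcounter{equation}{0}
\section*{APPENDIX C: PROOF OF LEMMA 1}

The data are fixed, and we write $E$ for $E_*$.
Let $x_k=\sub k-\bar\theta$ and $u=K^{-1}\sum_kx_k$.
The $x_k$ are independent, with a common law $\mu$ that has mean zero and finite support in the unit ball.
Let $\widehat\mu$ be their empirical distribution.
Write $\mS_1=(i_1,\dots,i_n)$, and let $i$ be a uniform index independent of all subsamples.
Our aim is to bound $Ed_i(u)$.

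Each $d_i$ is nonnegative, convex and $1$-Lipschitz, with $d_i(0)=0$.
If $a$ is a subgradient of $d_i$ at $x$, then (A3) gives $d_i(y)\le d_i(x)+a^\top(y-x)+\|y-x\|^{1+\nu}$.
Moving a distance $t$ in the direction $-a$ and using $d_i\ge0$, we find
\begin{equation}\label{eq:self}
t\|a\|\le d_i(x)+t^{1+\nu}\quad\text{for all }t>0.
\end{equation}
The choice $t=\|y-x\|$ then shows that
\begin{equation}\label{eq:tri}
d_i(y)\le2d_i(x)+2\|y-x\|^{1+\nu}.
\end{equation}
In particular, since $E\|u\|^2\le1/K$,
\begin{equation}\label{eq:mc}
Ed_i(u)\le2K^{-s}.
\end{equation}
We shall twice use the Donsker--Varadhan inequality $\int f\,dQ\le\KL(Q\|Q')+\log\int e^f\,dQ'$, which holds for probability measures $Q,Q'$ and bounded $f$.

\textbf{Step 1} (The loss on the subsample).
Let $\eta=n^{-1}\sum_jEd_{i_j}(x_1)$ and $\bar g=n^{-1}\sum_jg_{i_j}$.
The optimality of $\sub1$ gives
\[
N^{-1}\mL(\widehat\theta)\ge\frac1n\sum_{j=1}^nE\ell_{i_j}(\sub1)=N^{-1}\mL(\bar\theta)+E(\bar g^\top x_1)+2\eta.
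\]
Since $Ex_1=0$, we have $|E(\bar g^\top x_1)|\le E\|\bar g-E\bar g\|\le n^{-1/2}$.
Both $\eta$ and $\mL(\bar\theta)-\mL(\widehat\theta)$ are nonnegative.
This proves the first claim of the lemma, and also that $\eta\le n^{-1/2}/2$.

\textbf{Step 2} (The average as a mixture).
Partition the unit ball into at most $(3\sqrt n)^p$ cells of diameter at most $2n^{-1/2}$.
Let $U$ be the cell containing $u$, and let $v=E(u|U)$.
Then $\|u-v\|\le2n^{-1/2}$, and $v=E(x_1|U)$ by symmetry.
Writing $D=Ed_i(v)$, we have
\begin{equation}\label{eq:round}
Ed_i(u)\le D+2n^{-1/2}.
\end{equation}

Let $I$ denote mutual information.
The subsamples are independent, so $\sum_kI(\mS_k;U)\le I(\mS_1,\dots,\mS_K;U)\le p\log(3\sqrt n)$.
By symmetry, the chain rule and the independence of $i_1,\dots,i_n$,
\begin{equation}\label{eq:info}
\frac1n\sum_{j=1}^nI(i_j;\,U,i_1,\dots,i_{j-1})=\frac{I(\mS_1;U)}n\le\alpha:=\frac{p\log(3\sqrt n)}{nK}.
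\end{equation}

Consider the martingale $y_j=E(x_1|U,i_1,\dots,i_j)$, which runs from $y_0=v$ to $y_n=x_1$.
Its increments satisfy $\sum_jE\|y_j-y_{j-1}\|^2\le1$.
Jensen's inequality gives $Ed_{i_j}(y_j)\le Ed_{i_j}(x_1)$.
By the Lipschitz property and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:mart}
\frac1n\sum_{j=1}^nEd_{i_j}(y_{j-1})\le\eta+n^{-1/2}\le\tfrac32n^{-1/2}.
\end{equation}

We next replace $i_j$ by the independent index $i$.
If $0\le f\le1$, then $e^{-f}\le1-f/2$, and the Donsker--Varadhan inequality for $-f$ gives $\int f\,dQ'\le2\int f\,dQ+2\KL(Q\|Q')$.
Let $Q$ be the joint law of $i_j$ and $(U,i_1,\dots,i_{j-1})$, and let $Q'$ be the product of these two marginal laws.
For $\tau>0$, take $f=\min\{d_{i_j}(y_{j-1})/\tau,1\}$.
Then \eqref{eq:info} and \eqref{eq:mart} imply
\begin{equation}\label{eq:trunc}
\frac1n\sum_{j=1}^nE\min\{d_i(y_{j-1}),\tau\}\le3n^{-1/2}+2\alpha\tau.
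\end{equation}

Let $h(x)=a^\top x+b$ be an affine function, determined by $(U,i)$, with $h\le d_i$ and $h(v)=d_i(v)$.
Thus $a$ is a subgradient of $d_i$ at $v$, $\|a\|\le1$, and $b=h(0)\le0$.
Since $E(y_{j-1}|U,i)=v$, we have $D=Eh(y_{j-1})$ for every $j$.
Moreover, $h\le\min(d_i,\tau)+(h-\tau)_+$.
By Jensen's inequality conditionally on $(U,i,i_1,\dots,i_{j-1})$, and then by symmetry,
\[
E\{h(y_{j-1})-\tau\}_+\le E\{h(x_1)-\tau\}_+=E\int(h-\tau)_+\,d\widehat\mu .
\]
Averaging over $j$ and using \eqref{eq:trunc}, we arrive at
\begin{equation}\label{eq:split}
D\le3n^{-1/2}+2\alpha\tau+E\int(h-\tau)_+\,d\widehat\mu.
\end{equation}

\textbf{Step 3} (From $\widehat\mu$ to $\mu$).
We show that, for every $t>0$,
\begin{equation}\label{eq:margin}
E\widehat\mu(h>t)\le4E\mu(h>t/2)+\frac4n+\frac{\gamma}{t^2}E\big[\|a\|^21\{\|a\|>t\}\big],
\qquad\gamma:=\frac{32\log n}K.
\end{equation}
Let $h_t=h$ if $\|a\|+b>t$, and let $h_t=0$ otherwise.
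On the unit ball, $\{h_t>t\}=\{h>t\}$ and $\{h_t>t/2\}\subset\{h>t/2\}$.
Since $b\le0$, the coefficient vector of $h_t$ in $\mR^{p+1}$ has squared norm at most $2\|a\|^21\{\|a\|>t\}$.

Identify affine functions with their coefficient vectors.
Let $Q$ and $Q'$ be the Gaussian laws with means $h_t$ and $0$ and covariance $\sigma^2I_{p+1}$, where $\sigma^2=t^2/(16\log n)$.
Then $\KL(Q\|Q')\le\sigma^{-2}\|a\|^21\{\|a\|>t\}$.
For a fixed affine function $\phi$, the binomial moment generating function gives
$E\exp\{K\widehat\mu(\phi>t)-2K\mu(\phi>t)\}\le1$.
The law $Q'$ is not random, so the Donsker--Varadhan and Jensen inequalities yield
\[
E\int\{\widehat\mu(\phi>t)-2\mu(\phi>t)\}\,Q(d\phi)\le K^{-1}E\KL(Q\|Q').
\]
For $\|x\|\le1$ and $\phi\sim Q$, the difference $\phi(x)-h_t(x)$ is centered Gaussian with variance at most $2\sigma^2$.
Hence $Q\{\phi(x)>t\}$ is at least $1/2$ if $h_t(x)>t$.
It is at most $\exp\{-t^2/(16\sigma^2)\}=1/n$ if $h_t(x)\le t/2$.
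These bounds prove \eqref{eq:margin}.

Since $h\le1$ on the unit ball, integration over $\tau<t<1$ gives
\begin{equation}\label{eq:int}
E\int(h-\tau)_+\,d\widehat\mu\le8E\int h_+\,d\mu+\frac4n+\frac\gamma\tau E\big[\|a\|^21\{\|a\|>\tau\}\big].
\end{equation}
For $\tau\ge1$ the left side is zero, so \eqref{eq:int} holds for all $\tau>0$.

\textbf{Step 4} (The integral under $\mu$).
Let $\phi_l(x)=a_l^\top x+b_l$, $1\le l\le N$, be any deterministic affine functions with $\phi_l\le d_l$ and $\|a_l\|\le1$.
Comparing the average over all indices with the average over $\mS_1$ at the point $x_1$, we get
\[
\frac1N\sum_{l=1}^N\int(\phi_l)_+\,d\mu
\le\eta+E\sup_{\|x\|\le1}\Big\{\frac1N\sum_{l=1}^N\phi_l(x)_+-\frac1n\sum_{j=1}^n\phi_{i_j}(x)_+\Big\}.
\]
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent fair signs.
By symmetrization, the last expectation is at most $2n^{-1}E\sup_x\sum_j\varepsilon_j\phi_{i_j}(x)_+$.
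The contraction lemma \citep[Lemma 26.9]{book} states that applying $1$-Lipschitz maps to the coordinates does not increase such a Rademacher average.
We use it for the maps $t\mapsto(t+b_{i_j})_+$ and obtain the bound $2n^{-1}E\|\sum_j\varepsilon_ja_{i_j}\|\le2n^{-1/2}$.

Each possible value of $U$ determines one deterministic family of this kind, and $i$ is independent of $U$.
Thus $E\int h_+\,d\mu\le\frac52n^{-1/2}$.
Combining this with \eqref{eq:split} and \eqref{eq:int}, we have, for every $\tau>0$,
\begin{equation}\label{eq:key}
D\le27n^{-1/2}+2\alpha\tau+\frac\gamma\tau E\big[\|a\|^21\{\|a\|>\tau\}\big].
\end{equation}

\textbf{Step 5} (Two choices of $\tau$).
First let $\tau=2(4\gamma)^\nu$.
If $\|a\|>\tau$, put $t=4\gamma\|a\|/\tau$.
Then $t^\nu\le(4\gamma)^\nu\|a\|/\tau=\|a\|/2$, so \eqref{eq:self} gives $t\|a\|\le2d_i(v)$.
This says that $\gamma\|a\|^2/\tau\le d_i(v)/2$.
The last term in \eqref{eq:key} is therefore at most $D/2$, and
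\begin{equation}\label{eq:first}
D\le54n^{-1/2}+8\alpha(4\gamma)^\nu\le54n^{-1/2}+C\frac{p}{nK^{1+\nu}}(\log n)^{1+\nu}.
\end{equation}

For the second choice we may assume that $D>0$.
Letting $t$ decrease to $d_i(v)^{1/(1+\nu)}$ in \eqref{eq:self} gives $\|a\|\le2d_i(v)^{\nu/(1+\nu)}$, where $0^0=1$.
Since $2\nu/(1+\nu)\le1$, Jensen's inequality yields $E\|a\|^2\le4D^{2\nu/(1+\nu)}$.
With $\tau=(2\gamma/\alpha)^{1/2}D^{\nu/(1+\nu)}$, inequality \eqref{eq:key} becomes
$D\le27n^{-1/2}+6(\alpha\gamma)^{1/2}D^{\nu/(1+\nu)}$.
One of the two terms on the right is at least $D/2$. Consequently,
\begin{equation}\label{eq:second}
D\le54n^{-1/2}+(144\alpha\gamma)^s\le54n^{-1/2}+C\frac{(p/n)^s}{K^{1+\nu}}(\log n)^{1+\nu}.
\end{equation}
In view of \eqref{eq:round}, the bounds \eqref{eq:first}, \eqref{eq:second} and \eqref{eq:mc} give the three terms of the minimum in \eqref{eq:R}. \qed

\renewcommand{\theequation}{D.\arabic{equation}}
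\setcounter{equation}{0}
\section*{APPENDIX D: PROOF OF THEOREM 3}

Add an independent observation $Z_{N+1}$.
In this proof, $\mL$, $\widehat\theta$, $\bar\theta$, $g_i$, $d_i$, $\mS_k$, $x_k$ and $u$ refer to the enlarged dataset, and $\av_i$ denotes the average over $1\le i\le N+1$.
Let $u_{-i}$ be the mean of $K$ independent vectors, each having the law of $x_1$ given the data and $i\notin\mS_1$.
Then $\bar\theta+u_{-i}$ is distributed as the bagging estimator computed without $Z_i$.

By exchangeability, the original estimator satisfies $EF(\bag)=E\av_i\ell_i(\bar\theta+u_{-i})$.
We also have $E\mL(\widehat\theta)/(N+1)\le F(\theta_0)$.
Let $m_i^+$ and $m_i^-$ be the means of $x_1$ under $E_*$, given $i\in\mS_1$ and given $i\notin\mS_1$ respectively.
By \eqref{eq:d}, it suffices to bound, for every fixed enlarged dataset,
\begin{equation}\label{eq:loo}
\frac{\mL(\bar\theta)-\mL(\widehat\theta)}{N+1}+\av_i g_i^\top m_i^-+2\av_iE_*d_i(u_{-i}).
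\end{equation}
The first term is at most $n^{-1/2}$ by Lemma \ref{lem}.

For the second term we need a stability bound of the kind proved by \citet[Theorem 6]{soloff}, and we include a short proof.
Let $\xi_i=1\{i\in\mS_1\}$ and
\[
\rho=E_*\xi_i=1-\Big(1-\frac1{N+1}\Big)^n\le\min\big(n/N,\,1-e^{-1}\big).
\]
The covariance matrix of the $\xi_i$ has diagonal entries $\rho(1-\rho)$ and a common nonpositive off-diagonal entry.
Its largest eigenvalue is thus at most $2\rho(1-\rho)\le1$.
Applying the Cauchy--Schwarz inequality to each coordinate of $x_1$, we get $\sum_i\|E_*(\xi_ix_1)\|^2\le E_*\|x_1\|^2\le1$.
Since $E_*(\xi_ix_1)=\rho m_i^+=-(1-\rho)m_i^-$, it follows that
\begin{equation}\label{eq:stab}
\av_i\|m_i^-\|^2\le e^2/n,\qquad \rho(m_i^+-m_i^-)=-m_i^-.
\end{equation}
The second term of \eqref{eq:loo} is therefore at most $en^{-1/2}$.
For the third term we distinguish two cases.

\textbf{Case 1} ($nK\le N$).
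With probability at least $e^{-1}$, none of the $K$ subsamples contains $i$.
Given this event, $u$ has the law of $u_{-i}$.
As $d_i\ge0$, we obtain $E_*d_i(u_{-i})\le eE_*d_i(u)$, and Lemma \ref{lem} applies.
A similar conditioning is used by \citet{montasser}.

\textbf{Case 2} ($nK>N$).
Fix $i$, and let $T\sim\Bin(K,\rho)$ be the number of subsamples that contain it.
By Markov's inequality, the event $\mathcal A=\{T\le5\rho K/4\}$ has probability at least $1/5$.
On $\mathcal A$ we have $K-T\ge K/5$, and we let $W$ be the mean of the $K-T$ vectors $x_k$ with $i\notin\mS_k$.
The mean of $K$ vectors is the average of the means over all subcollections of size $K-T$.
Convexity therefore gives $E_*d_i(u_{-i})\le E_*\{d_i(W)|T\}$ on $\mathcal A$.

Let $\widetilde u$ be the conditional expectation of $u$ given the set $\{k:i\notin\mS_k\}$ and the subsamples in it.
Jensen's inequality gives $E_*d_i(\widetilde u)\le E_*d_i(u)$.
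On $\mathcal A$, we have $W-\widetilde u=(T/K)(W-m_i^+)$, so \eqref{eq:stab} implies
\[
E_*\big(\|W-\widetilde u\|^2\,\big|\,T\big)\le\frac{25\rho^2}{16}\Big(\frac5K+\|m_i^+-m_i^-\|^2\Big)\le C\Big(\frac{\rho^2}K+\|m_i^-\|^2\Big).
\]
Now apply \eqref{eq:tri} with $y=W$ and $x=\widetilde u$, and integrate over $\mathcal A$. This gives
\[
E_*d_i(u_{-i})\le10E_*d_i(u)+C\Big(\frac{\rho^2}K+\|m_i^-\|^2\Big)^s.
\]
By concavity and \eqref{eq:stab}, the average of the last term over $i$ is at most $C\{(\rho^2/K)^s+n^{-1/2}\}$.
Lemma \ref{lem} and the bound $\rho\le n/N$ now prove \eqref{eq:upper}.

Finally, if $nK>N$, the last term in \eqref{eq:upper} is at most $(n/N)^{3s}$.
This is at most $n^{-1/2}$ when $n\le N^{(3+3\nu)/(4+3\nu)}$.
Together with Theorem \ref{thm:lower}, this proves \eqref{eq:sharp}. \qed

\end{document}
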